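# Simpler Regret Analysis of Asymmetric PCFR⁺ via a Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Predictive CFR⁺ (APCFR⁺), due to Meng et al. (2026), is a game-solving algorithm that gives predicted regrets a smaller step size than observed ones. Its main guarantee bounds the counterfactual regret by a weighted combination of the prediction errors and the movement of the accumulated regrets. The existing proof rewrites the algorithm as online mirror descent, combines two proximal inequalities, and tunes an auxiliary learning rate. We give a direct, self-contained proof with the same constants, for every nonnegative sequence of asymmetry parameters. Its core is one chain of three equalities and two inequalities, and both inequalities come down to $2ab\le a^2+b^2$. The same chain also gives the alternative regret bound of Meng et al.

## 1 Introduction

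Large two-player zero-sum imperfect-information games (IIGs) are commonly solved by Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2007). CFR places a learner at every information set (infoset) and controls a player's total regret through the regrets of these learners. CFR⁺ (Tammelin 2014) clips each learner's accumulated regrets at zero. Predictive CFR⁺ (PCFR⁺) (Farina, Kroer, and Sandholm 2021) also adds a forecast of the next regret before choosing a strategy.

A poor forecast can slow PCFR⁺ down. Meng et al. (2026) therefore introduce APCFR⁺, which divides the forecast by $1+\alpha^t_I$. Their main result, Theorem 4.1, shows that the squared prediction error in the regret bound is then divided by the same factor. The cost is $\alpha^t_I$ times the squared movement of the accumulated regrets. They prove this through online mirror descent (OMD), using a regularizer, a comparator, and a learning rate that do not occur in the statement.

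We prove the theorem directly from the update rule. The classical analysis of CFR⁺ follows the squared norm of the accumulated regrets. We show that it needs only one new ingredient to cover APCFR⁺: a version of $4ab\le(a+b)^2$ that tolerates clipping. The complete proof is in Appendix A.

## 2 Related Work

The squared-norm potential, and the orthogonality between a strategy and its instantaneous regret, go back to Blackwell (1956) and Hart and Mas-Colell (2000). Tammelin et al. (2015) use them for CFR⁺, along with the fact that clipped regrets dominate true regrets. We take this outline from them.

For predictive algorithms, Farina, Kroer, and Sandholm (2021) identify Regret Matching⁺ with an instance of OMD. Their Theorem 3 is the case $\alpha^t_I=0$ of the bound below, with an extra factor $\sqrt2$. Meng et al. (2026) build on this identification. Theirs is the closest earlier work and, to our knowledge, the only earlier proof of the bound for general $\alpha^t_I$.

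Potentials have also been applied to predictive methods directly. D'Orazio and Huang (2021) study optimistic Lagrangian hedging, which covers an optimistic form of Regret Matching⁺. Zhang, Anagnostides, and Sandholm (2025) track the regret norm of a different algorithm, whose prediction step preserves that norm. Nguyen et al. (2026) analyze a corrected squared norm for $\alpha^t_I=1$ to obtain fast convergence under alternation. For the $O(\sqrt T)$ regret at a general fixed $\alpha$, they cite Theorem 4.1 of Meng et al.

Working with the norm is thus not our idea. Our contribution is the short one-step estimate that yields the full asymmetric bound.

## 3 Preliminaries

**Counterfactual regret.** Fix an infoset $I$ with finite action set $A(I)$. At iteration $t$, its learner plays a distribution $\sigma^t(I)$ on $A(I)$ and receives the vector $v^t_I\in\mathbb R^{A(I)}$ of counterfactual values. How the game produces these values will not matter, so we let them be arbitrary real vectors. The instantaneous and total counterfactual regrets are

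$$
r^t_I=v^t_I-\langle\sigma^t(I),v^t_I\rangle\mathbf 1,
\qquad
R^T(I)=\max_{a\in A(I)}\sum_{t=1}^T r^t_I(a).
\tag{1}
$$

**APCFR⁺.** Write $[\cdot]^+$ for the coordinatewise positive part and $\|\cdot\|$ for the Euclidean norm. Starting from $R^1_I=r^0_I=0$, and given parameters $\alpha^t_I\ge0$, APCFR⁺ computes the explicit and implicit accumulated regret vectors

$$
\hat R^t_I=\Big[R^t_I+\frac{r^{t-1}_I}{1+\alpha^t_I}\Big]^+,
\qquad
R^{t+1}_I=\big[R^t_I+r^t_I\big]^+ .
\tag{2}
$$

It plays $\sigma^t(I)=\hat R^t_I/\|\hat R^t_I\|_1$. If $\hat R^t_I=0$, any distribution may be played.

## 4 Methodology

We first state the bound, then explain the idea of the proof and compare it with the original one.

**Theorem 4.1** (Meng et al. 2026). [Proved in Appendix A.] *For every infoset $I$, every $T\ge1$, and all parameters $\alpha^t_I\ge0$, APCFR⁺ satisfies*

$$
R^T(I)\le\sqrt{\sum_{t=1}^T\left(\frac{\|r^t_I-r^{t-1}_I\|^2}{1+\alpha^t_I}+\alpha^t_I\,\|R^{t+1}_I-R^t_I\|^2\right)} .
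$$

The parameters may depend on the history in any way. In particular, the theorem covers both the adaptive rule of Meng et al. and their fixed choice $\alpha^t_I=2$, called SAPCFR⁺.

**Why a scalar inequality suffices.** Put $\beta=1+\alpha^t_I$ and $d=R^{t+1}_I-R^t_I$. In one iteration, the squared norm of the implicit regret changes by exactly

$$
2\langle R^{t+1}_I-\hat R^t_I,\;r^t_I\rangle-\|d\|^2 .
$$

Multiply the first factor of the inner product by $\beta$. If the prediction step does not clip, the two factors are now $\beta d-r^{t-1}_I$ and $r^t_I$. Their sum is

$$
\beta d+(r^t_I-r^{t-1}_I),
$$

which consists of the movement and the prediction error, the two quantities in the theorem. So we bound the product by the square of the sum, using $4ab\le(a+b)^2$. Clipping only moves each coordinate of the first factor toward zero, and this cannot violate a nonnegative upper bound on that coordinate's product.

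**Comparison with the original proof.** The table shows what replaces each part of the OMD argument.

| Task | Meng et al. (2026) | This paper |
|---|---|---|
| Set-up | Equivalence with OMD and invariance under its learning rate $\eta$ | Not needed |
| Implicit update | Cited three-point proximal lemma, against a comparator | $d(a)=r^t_I(a)$ wherever $R^{t+1}_I(a)>0$ |
| Explicit update and prediction error | The proximal lemma again, then Cauchy–Schwarz, Young's inequality, and cancellation of Bregman terms | $4ab\le(a+b)^2\le2a^2+2b^2$, with clipping |
| Conclusion | Convert OMD regret, telescope, bound the comparator, and optimize $\eta$ | Telescope and use $\sum_t r^t_I\le R^{T+1}_I$ |

The saving goes beyond notation. Even in Euclidean form, the OMD argument must introduce $\|R^{t+1}_I-\hat R^t_I\|^2$ and $\|\hat R^t_I-R^t_I\|^2$ and later remove them. Neither term arises here.

**The alternative regret bound.** Meng et al. give a second OMD calculation to bound the regret in terms of $r^t_I-r^{t-1}_I/(1+\alpha^t_I)$. In our proof, that bound results from omitting the multiplication by $\beta$ (Appendix B).

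## 5 Conclusions

The regret bound of APCFR⁺ follows from the classical potential argument for CFR⁺ and one scalar inequality. The two bounds of Meng et al. are two scalings of that inequality. The proof uses no property of the forecast, so it remains valid when $r^{t-1}_I$ is replaced by any vector in both the algorithm and the bound.

## Appendix A: Proof of Theorem 4.1

*Proof.* For real numbers $p\ge0$, $w$, and $s$,

$$
4\,(p-[w]^+)\,s\le(p-w+s)^2 .
\tag{3}
$$

Indeed, $p-[w]^+$ lies between $0$ and $p-w$: it equals $p-w$ if $w\ge0$, and equals $p\in[0,p-w]$ otherwise. So the left side is at most $\max\{0,\,4(p-w)s\}$, which is at most $(p-w+s)^2$.

Fix $t$. Write $R,\hat R,R',r,m$ for $R^t_I,\hat R^t_I,R^{t+1}_I,r^t_I,r^{t-1}_I$, and put $d=R'-R$ and $\beta=1+\alpha^t_I$. Since $\hat R$ is a multiple of $\sigma^t(I)$, Eq. (1) gives $\langle\hat R,r\rangle=0$. We use (3) in each coordinate $a$ with

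$$
p=\beta R'(a),\qquad w=\beta R(a)+m(a),\qquad s=r(a),
$$

so that $[w]^+=\beta\hat R(a)$. Then

$$
\begin{aligned}
\|R'\|^2-\|R\|^2+\|d\|^2
&=2\langle R',d\rangle
&&\text{since } R=R'-d\\
&=2\langle R',r\rangle
&&\text{since } d(a)=r(a)\text{ if }R'(a)>0\\
&=2\langle R'-\hat R,\,r\rangle
&&\text{since } \langle\hat R,r\rangle=0\\
&\le\frac{\|\beta d+r-m\|^2}{2\beta}
&&\text{by (3)}\\
&\le\beta\|d\|^2+\frac{\|r-m\|^2}{\beta}
&&\text{since } \|x+y\|^2\le2\|x\|^2+2\|y\|^2 .
\end{aligned}
\tag{4}
$$

Subtract $\|d\|^2$ and sum over $t$. As $R^1_I=0$, we obtain

$$
\|R^{T+1}_I\|^2\le\sum_{t=1}^T\left(\frac{\|r^t_I-r^{t-1}_I\|^2}{1+\alpha^t_I}+\alpha^t_I\,\|R^{t+1}_I-R^t_I\|^2\right).
$$

Finally, (2) gives $R^{t+1}_I\ge R^t_I+r^t_I$ coordinatewise. Hence $\sum_{t=1}^T r^t_I\le R^{T+1}_I$, and so $R^T(I)\le\|R^{T+1}_I\|$. ∎

## Appendix B: The Alternative Regret Bound

The next statement contains both Theorem 4.1 and Theorem B.1 of Meng et al. (2026), and takes the better of the two estimates at each iteration.

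**Theorem B.1.** *Under the assumptions of Theorem 4.1,*

$$
R^T(I)\le\sqrt{\sum_{t=1}^T\min\left\{\frac{\|r^t_I-r^{t-1}_I\|^2}{1+\alpha^t_I}+\alpha^t_I\|R^{t+1}_I-R^t_I\|^2,\ \ \Big\|r^t_I-\frac{r^{t-1}_I}{1+\alpha^t_I}\Big\|^2\right\}} .
$$

*Proof.* Keep the notation of Appendix A and the three equalities in (4). Apply (3) with $p=R'(a)$, $w=R(a)+m(a)/\beta$, and $s=r(a)$ to get

$$
\|R'\|^2-\|R\|^2+\|d\|^2\le\tfrac12\|d+r-m/\beta\|^2\le\|d\|^2+\|r-m/\beta\|^2 .
$$

Together with (4), this bounds $\|R'\|^2-\|R\|^2$ by the $t$-th minimum. Sum over $t$ and use $R^T(I)\le\|R^{T+1}_I\|$. ∎

## Appendix C: Limitations

We change neither the algorithm nor its worst-case regret rate, and so report no experiments. Like the original theorem, our results concern the regret of each local learner on the values it receives. They hold under any update order, but convergence to equilibrium under alternating updates needs a separate argument (see Nguyen et al. 2026).
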